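# The Worst-Case Throughput of Reconfigurable Networks with Fast Oblivious and Slow Demand-Aware Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optical switch can move quickly among matchings installed in advance, or slowly to a matching chosen for the current traffic. Griner and Avin asked what worst-case throughput a network obtains by combining the two, and whether routes of more than two hops help. We study these questions for $n\to\infty$ nodes with divisible traffic, unlimited buffers, and reconfiguration delays $n^{-\beta}$ (fast) and $n^{-\alpha}$ (slow), where $0<\alpha\le\beta$.

Let $g=\lceil1/\beta\rceil$. For all $(\alpha,\beta)$ off a set of threshold lines, we classify the time needed to serve the worst doubly stochastic demand. It tends to $g+1$ if $\alpha+(g-1)\beta<1$. It stays strictly between $g$ and $g+1$ if $g\in\{2,3,4\}$ and $2\alpha+(g-2)\beta<1<\alpha+(g-1)\beta$, and there we determine it to within 6%. In every other case it tends to $g$. The lower bounds hold for all adaptive schedules over any polynomial number of installed matchings. The upper bounds install a single fixed cycle. As a special case, a fully demand-aware network with multi-hop routing has asymptotic worst-case throughput $1/\lceil1/\alpha\rceil$ whenever $1/\alpha$ is not an integer.

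## I. Introduction

Reconfigurable datacenter networks pay for connectivity in two ways. Every change of matching interrupts transmission, and every extra hop consumes link capacity. These costs are known as the *latency tax* and the *bandwidth tax* [5]. Demand-oblivious designs such as RotorNet [2] cycle through installed matchings, which makes reconfiguration fast. Demand-aware designs such as Solstice [3] and Eclipse [4] choose matchings for the traffic at hand and reconfigure more slowly.

Griner and Avin [1] placed both approaches in one model and proposed a *composite* system that uses both. Their metric is the worst-case *demand completion time* (DCT), the reciprocal of throughput. For suitable delays, they showed that the composite system beats both pure systems on a two-parameter family of matrices. Their analysis uses a complete round-robin and at most two hops. They left open the worst case over all doubly stochastic matrices, and the value of longer routes. When a complete round-robin is too slow, even the purely demand-aware problem was understood only up to constant factors [6]. Here the constant factor is the throughput itself.

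We determine how the optimal DCT depends on the two delays when both are powers of $n$. Our contributions are as follows.

**The system DCT.** Theorem 1 treats every pair of exponents off a set of threshold lines. It gives the exact limit outside three regions, and bounds within 6% inside them. With fast matchings alone the DCT tends to $g+1$. Slow demand-aware matchings save nothing, a proper fraction of one hop, or exactly one hop.

**The worst-case matrices.** Three kinds of demand give the lower bounds: the uniform matrix, an average of random permutations, and a permutation on some nodes combined with such an average on the others. The third kind forces a non-integer DCT. It does so only for $g\le4$, because a large demand can be relayed through lightly loaded demand-aware ports in five hops.

**A general scheduling tool.** We show that one fixed cycle of fast matchings, together with slow matchings, realizes every routing plan that satisfies a simple condition on the exponents. Designing a schedule then reduces to adding up a few load functions.

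**When composition helps.** Off the threshold lines, the composite system asymptotically beats both pure systems exactly when $g\alpha<1<\alpha+(g-1)\beta$.

Section II gives the model and the main theorem. Sections III and IV prove the integer bounds, and Section V treats the three exceptional regions. Related work and a discussion follow. The Appendix proves the scheduling tool.

## II. Demand Completion Time: Model and Problem Definition

### A. Preliminaries

A *line* of a matrix is a row or a column. A nonnegative matrix is *substochastic* if all its line sums are at most 1. We write $|D|$ for the sum of the entries of $D$, and $D(E)$ for their sum over a set $E$ of pairs. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All entries of $J$ equal $1/n$. A *density* is a nonnegative function on the nodes with average 1.

We use König's theorem: a bipartite multigraph of maximum degree $d$ is a union of $d$ matchings. Asymptotic notation refers to $n\to\infty$ with $\alpha,\beta$ fixed.

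### B. The Network Model

There are $n$ nodes, each with one outgoing and one incoming port of rate 1. A schedule is a sequence of slots. Each slot holds a directed matching for a chosen time, and then pays a reconfiguration delay during which nothing is sent. Traffic is divisible, may wait at any node, and makes at most one hop per slot. The number of hops is unrestricted.

Before seeing the demand, the designer installs a *library* of matchings. Its size is bounded by an arbitrary fixed polynomial that is at least $n$. There are two kinds of slots:

- A *fast* slot uses a library matching and has delay $R_r=n^{-\beta}$.
- A *slow* slot uses any matching and has delay $R_b=n^{-\alpha}$, where $0<\alpha\le\beta$.

The choice of slots, their order, their hold times and the routing may all depend on the demand. The composite schedules of [1] are a special case. Ours may also relay traffic between the two kinds of slots.

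We allow idle ports, whereas [1] uses derangements. This does not affect the results. A matching extends to a derangement unless one node is isolated and all others lie on cycles. In that case, split the slot into $\lceil\log n\rceil$ parts and divert a different link through the isolated node in each part. This costs a factor $1+o(1)$ in hold time and a logarithmic factor in the number of slots, which our constructions can afford.

### C. Problem Definition: The DCT and Throughput of a System

The *system DCT* is

$$\Delta_n=\min_{\text{library}}\ \sup_{M}\ \inf\{\text{length of a schedule that delivers }M\},$$

where $M$ ranges over all doubly stochastic matrices. The worst-case throughput is $1/\Delta_n$. Our hard matrices have zero diagonal, and our schedules handle any diagonal.

**Theorem 1 (System DCT).** Let $0<\alpha\le\beta$, let $1/\beta$ not be an integer, and put $g=\lceil1/\beta\rceil$.

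**(a)** If $\alpha+(g-1)\beta<1$, then $\Delta_n\to g+1$.

**(b)** If $g\in\{2,3,4\}$ and $2\alpha+(g-2)\beta<1<\alpha+(g-1)\beta$, then

$$g+\frac1{g^3+1}-o(1)\le\Delta_n\le u_g+o(1),$$

where $u_2=\sqrt5$, $u_3=3+\frac1{12}$ and $u_4=4+\frac1{16}$.

**(c)** If $\alpha+(g-1)\beta>1$, and either $g\notin\{2,3,4\}$ or $2\alpha+(g-2)\beta>1$, then $\Delta_n\to g$.

The two bounds in (b) differ by less than 6%, 2% and 2% for $g=2,3,4$, respectively.

**Corollary 2 (Comparison with the pure systems).** Suppose that neither $1/\alpha$ nor $1/\beta$ is an integer.

1. With only slow slots, the system DCT tends to $\lceil1/\alpha\rceil$.
2. With only fast slots, it tends to $g+1$.
3. If $\alpha+(g-1)\beta\ne1$, the composite system beats both by a factor bounded away from 1 if and only if $g\alpha<1<\alpha+(g-1)\beta$.

*Proof.* Item 1 is Theorem 1(c) with $\beta=\alpha$. For item 2, the schedule attaining $g+1$ in Section IV has no slow slots, and the lower bound follows from (a) with a small $\alpha$. For item 3, suppose $g\alpha<1<\alpha+(g-1)\beta$. Both pure systems then need at least $g+1-o(1)$, while Propositions 7 and 8 give at most $g+1/4+o(1)$. If $g\alpha>1$, the slow system already attains $g$. If $\alpha+(g-1)\beta<1$, the fast system is optimal by (a). ∎

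For example, at $(\alpha,\beta)=(0.32,0.45)$ both pure systems have limiting DCT 4, and the composite system has limiting DCT 3.

## III. Lower Bounds on the System DCT

Fix a library. It suffices to consider schedules of bounded length. These have $O(n^\alpha)$ slow slots and $O(n^\beta)$ fast slots. Let $T$ be the total hold time. Let $A_r(x,y)$ and $A_b(x,y)$ be the times for which the link $(x,y)$ is held in fast and slow slots. We complete each slow matching to a permutation, which only adds capacity. The total capacity is at most $nT$.

For $\beta<1$, round all hold times up to multiples of $n^{-2}$. This adds $o(1)$ to $T$, and leaves

$$e^{o(n)}\text{ possibilities for }A_r,\qquad e^{O(n^{1+\alpha}\log n)}\text{ possibilities for }(A_r,A_b).\tag{1}$$

The idea is that a random demand contains more information than the topology can encode.

**Lemma 3 (Random demands avoid sparse relations).** Let $X$ be a set of $\Omega(n)$ nodes, and let $M$ be the average of $v$ independent uniformly random derangements of $X$. Let $\mathcal E$ be a family of $e^{O(nv)}$ sets of pairs with $\max_{E\in\mathcal E}|E|=o(n^2)$. With probability $1-o(1)$, we have $\max_{E\in\mathcal E}M(E)=o(n)$.

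*Proof.* Let all sets have size at most $\theta^2n^2$, where $\theta\to0$. For a given $E$, at most $\theta n$ rows contain more than $\theta n$ pairs, and these rows contribute at most $\theta n$ to $M(E)$.

Specify $j$ combinations of one of the other rows and one of the derangements. They all land in $E$ with probability at most $3^v(e\theta n/|X|)^j$. Here we use that a random permutation is a derangement with probability at least $1/3$, and that $|X|(|X|-1)\cdots(|X|-k+1)\ge(|X|/e)^k$. Take $j=\lceil\varepsilon nv\rceil$ for fixed $\varepsilon>0$. The union bound over at most $2^{nv}$ specifications and over $\mathcal E$ tends to zero. ∎

A *class of walks* is given by a bounded number of hops, one designated hop with a capacity matrix whose row sums are $O(1)$, and a directed graph for each other hop. Its *branching* is the product of the maximum out-degrees of those graphs.

**Lemma 4 (Bottleneck).** Let $M$ be as in Lemma 3. Consider $e^{O(nv)}$ classes of walks, each with branching $O(n^{1-c}/v)$ for a fixed $c>0$. With probability $1-o(1)$, each class can carry only $o(n)$ units of $M$.

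*Proof.* Let $C(s,d)$ be the sum, over the walks of the class from $s$ to $d$, of the capacity of the designated hop. The class carries at most $C(s,d)$ units from $s$ to $d$. The row sums of $C$ are $O(n^{1-c}/v)$, so

$$E=\{(s,d):C(s,d)\ge1/(v\log n)\}$$

has $o(n^2)$ elements. Since $M$ has at most $nv$ nonzero entries, the class carries at most $M(E)+n/\log n$ units. Apply Lemma 3. ∎

**Proposition 5.** We have $\Delta_n\ge g-o(1)$. If $\alpha+(g-1)\beta<1$, then $\Delta_n\ge g+1-o(1)$.

*Proof.* The first claim is trivial for $g=1$. For $g\ge2$, each node reaches only $O(n^{(g-1)\beta})=o(n)$ nodes in fewer than $g$ hops. The uniform demand therefore consumes $gn-o(n)$ capacity.

For the second claim, choose $\alpha<\gamma<1-(g-1)\beta$. Let $M$ be the average of $v=\lceil n^\gamma\rceil$ random derangements of all nodes.

Suppose $g\ge2$. For each $h\le g$, the $h$-hop walks in $A_r+A_b$ form a class with branching $O(n^{(g-1)\beta})$. By (1) and Lemma 4, some $M$ has the following property: in every schedule, all but $o(n)$ of its traffic takes at least $g+1$ hops. Hence $T\ge g+1-o(1)$.

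Suppose $g=1$. Lemma 3, applied to the possible supports of $A_b$, shows that slow links deliver only $o(n)$ units directly. A given library matching has $\varepsilon n$ links in the support of $M$ with probability at most $2^n3^v(ev/n)^{\varepsilon n}$. A union bound over the library shows that fast links also deliver only $o(n)$ units directly. Hence $T\ge2-o(1)$. ∎

The proof also shows that, in case (a), no schedule of bounded length can serve every demand with at most $g$ hops.

## IV. The Composite System and Its Routing Plans

The case $g=1$ is classical. Two passes through the $n-1$ cyclic shifts, with Valiant routing [9], take time $2+o(1)$. If $\alpha>1$, put $K=\lceil n^{(1+\alpha)/2}\rceil$. By König's theorem, $\lceil KM\rceil$ splits into at most $K+n$ matchings. Holding each for time $1/K$ takes $1+o(1)$ in total. From now on $g\ge2$, so $\beta<1$.

### A. Routes and Plans

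Fix a sufficiently small $\xi>0$, as specified in the Appendix, and put $v=\lfloor n^{\alpha-2\xi}\rfloor$. Write $M=M^H+M^L$, where the *heavy* part $M^H$ consists of the entries larger than $1/v$. Let $p$ and $q$ be the row and column sums of $M^H$, and put

$$r=1-p,\qquad c=1-q,\qquad \eta=|M^H|/n,\qquad m=1-\eta.$$

A *route* consists of:

- a substochastic demand $D$, with *mass* $\mu=|D|/n$;
- a word of $h$ hop types, $\mathsf F$ (fast) or $\mathsf S$ (slow), where $2\le h\le g+1$;
- relay densities $\varphi_1,\dots,\varphi_{h-1}$.

Let $\mu\varphi_0$ and $\mu\varphi_h$ be the row and column sums of $D$. The *profile* of hop $i$ is

$$f_i(x,y)=\mu\,\varphi_{i-1}(x)\,\varphi_i(y).$$

On a complete graph with relays drawn independently from these densities, hop $i$ would put load $f_i(x,y)/n$ on the link $(x,y)$.

Give a fast hop the exponent $\beta$ and a slow hop the exponent $\alpha$. Give the demand the exponent $\alpha$ if its entries are at most $1/v$, and 0 otherwise. The route is *admissible* if these $h+1$ exponents sum to more than 1 after the largest is omitted.

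A *plan* splits $M$ among at most 20 admissible routes and a fraction of $M^H$ that is sent *directly* on slow links. Routes of mass zero are omitted.

- The *fast load* of the plan at $(x,y)$ is the sum of $f_i(x,y)$ over all fast hops.
- Its *slow out-load* at $x$ is the direct traffic leaving $x$, plus the sum of $\mu\varphi_{i-1}(x)$ over all slow hops.
- Its *slow in-load* at $y$ is the direct traffic entering $y$, plus the sum of $\mu\varphi_i(y)$ over all slow hops.

If $\alpha<\beta$, a plan may also send all of $M^H$ by the *five-hop transfer* of Lemma 11. This contributes fast load $p(x)+q(y)+2\eta$ and slow loads $\eta$.

**Proposition 6 (Plans are realizable).** There is a cycle of at most $n$ matchings, independent of the demand, with the following property. Suppose $M$ has a plan with fast load at most $t$ and slow loads at most $a$ everywhere, where $1\le t+a\le g+2$. Then $M$ has a schedule of length $t+a+o(1)$, uniformly in $M$ and the plan. Its fast slots repeat the cycle with equal hold times. If $a=0$, it has no slow slots.

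**Proof overview.** The cycle is a union of round-robins inside random groups of nodes. Admissibility is the condition under which a second-moment estimate shows that almost all of a route fits within its profiles. A concentration bound makes this hold for all demands at once. An expansion argument then delivers the remainder at negligible cost. The full proof is in the Appendix.

### B. Plans with Integer Completion Time

Call a route *uniform* if all its relay densities equal 1. The uniform route $\mathsf F^g$ for $M^L$ has fast load

$$r(x)+c(y)+(g-2)m.\tag{2}$$

**Proposition 7.** We always have $\Delta_n\le g+1+o(1)$. Moreover, $\Delta_n\le g+o(1)$ if $2\alpha+(g-2)\beta>1$, or if $g\ge5$ and $\alpha+(g-1)\beta>1$.

*Proof.* Send $M$ on the uniform route $\mathsf F^{g+1}$. It is admissible because $g\beta>1$, and it gives $t=g+1$ and $a=0$.

Suppose $2\alpha+(g-2)\beta>1$. Send $M^H$ directly. For $g=2$, send $M^L$ on the uniform route $\mathsf{SS}$. This gives $t=0$ and $a=1+m\le2$. For $g\ge3$, send $M^L$ on $\mathsf{SF}^{g-1}$ with relays $(c/m,1,\dots,1)$. The slow loads are $p+r=1$ and $q+c=1$. The fast load is $c(x)+(g-3)m+c(y)\le g-1$. Both routes are admissible by the hypothesis.

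Finally, suppose $g\ge5$ and $\alpha+(g-1)\beta>1$. If $\alpha=\beta$, the previous case applies. Otherwise send $M^L$ on the uniform route $\mathsf F^g$, and $M^H$ by the five-hop transfer. By (2),

$$t+a=2+(g-2)m+3\eta=g-(g-5)\eta\le g.\qquad∎$$

Propositions 5 and 7, with the case $g=1$ above, prove parts (a) and (c) of Theorem 1.

## V. A Case Study: Two, Three or Four Hops

### A. Upper Bounds

**Proposition 8.** If $g\in\{2,3,4\}$ and $\alpha+(g-1)\beta>1$, then $\Delta_n\le u_g+o(1)$.

*Proof.* Under the hypothesis, a route is admissible if it has $g+1$ hops of which at most one is slow. The route $\mathsf F^g$ is admissible for light traffic.

**The case $g=2$.** For a parameter $z$, send a fraction $\eta z$ of $M^H$ on each of two $\mathsf{FFF}$ routes, with relays $(p/\eta,1)$ and $(1,q/\eta)$. Together they have fast load

$$z\big[p(x)p(y)+q(x)q(y)+2\eta\,(p(x)+q(y))\big].\tag{3}$$

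If $\eta\le1/\sqrt5$, take $z=1/(1+2\eta)$. Send a further fraction $\eta z$ of $M^H$ directly. Send the remaining fraction $mz$ on $\mathsf{FSF}$ with relays $(r/m,c/m)$. This route has fast load $z[p(x)r(y)+c(x)q(y)]$, whose sum with (3) is $p(x)+q(y)$. Send $M^L$ on the uniform route $\mathsf{FF}$. Then $t=2$ and $a=\eta z$, so

$$t+a=2+\frac{\eta}{1+2\eta}\le\sqrt5.$$

If $\eta>1/\sqrt5$, take $z=1/(1+3\eta)$ and $a=(1+\eta)z$. Send the remaining fraction $a$ of $M^H$ directly. Split $M^L$ as follows:

- a fraction $2\eta z$ on the uniform route $\mathsf{FF}$;
- a fraction $a/2$ on $\mathsf{SFF}$ with relays $\big(\frac cm,\frac{1+q}{1+\eta}\big)$;
- a fraction $a/2$ on $\mathsf{FFS}$ with relays $\big(\frac{1+p}{1+\eta},\frac rm\big)$.

Their fast loads are $2\eta z(r(x)+c(y))$, $z(1-q(x)q(y))$ and $z(1-p(x)p(y))$. Adding (3) gives $t=(2+4\eta)z$. All slow loads equal $a$, so

$$t+a=\frac{3+5\eta}{1+3\eta}\le\sqrt5.$$

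**The case $g=3$.** Suppose $\eta\le1/3$. Send a fraction $\eta$ of $M^H$ directly, and the rest on $\mathsf{FSFF}$ with relays $(r/m,c/m,1)$. Then $a=\eta$, and the heavy fast load is $p(x)r(y)+\eta c(x)+mq(y)$. Put $t=3-3\eta^2$ and define

$$\varphi=1+\eta-\tfrac\eta m r,\qquad \varphi'=1+\eta-\tfrac\eta m c,$$

$$\Psi(x,y)=t-p(x)r(y)-\eta c(x)-mq(y)-r(x)\varphi(y)-\varphi'(x)c(y).$$

Averaging $\Psi$ over $y$ gives $m\varphi(x)$, and averaging over $x$ gives $m\varphi'(y)$. For all values of $p(x),q(x),p(y),q(y)$ in $[0,1]$,

$$p(x)r(y)+r(x)\varphi(y)\le1+\eta,\qquad \eta c(x)+mq(y)+\varphi'(x)c(y)\le1+\eta.$$

Thus $\Psi\ge(1-3\eta)(1+\eta)\ge0$. Also $\Psi$ is affine in each of these four values. It follows that

$$\Psi(x,y)=\sum\omega_{e,e'}\,e(x)e'(y),\qquad \omega_{e,e'}\ge0,\quad e,e'\in\{pq,pc,rq,rc\}.$$

Let $\bar e$ denote the average of $e$. Send a fraction $\omega_{e,e'}\bar e\bar e'/m$ of $M^L$ on $\mathsf{FFF}$ with relays $(e/\bar e,e'/\bar e')$. Summed over these routes, the three profiles are $r(x)\varphi(y)$, $\Psi(x,y)$ and $\varphi'(x)c(y)$. The total fast load is therefore $t$, and

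$$t+a=3+\eta-3\eta^2\le3+\tfrac1{12}.$$

Suppose $\eta>1/3$. Send $M^H$ directly. Send $M^L$ on $\mathsf{SFFF}$, a fraction $1/(1+\eta)$ with relays $(c/m,1,1)$ and the rest with relays $(c/m,q/\eta,q/\eta)$. Then $a=1$. Since $m/\eta\le2$, the fast load is

$$\frac{2+m+(m/\eta-2)\,q(x)q(y)}{1+\eta}\le\frac{3-\eta}{1+\eta}\le2.$$

**The case $g=4$.** Suppose $\eta\le1/2$. Send a fraction $\eta$ of $M^H$ directly, and the rest on $\mathsf{FFSFF}$ with relays $(1,r/m,c/m,1)$. Send $M^L$ on $\mathsf{FFFF}$ with relays $(1,\varphi,1)$, where

$$m\varphi=\eta(p+q)+m-2\eta^2\ge0.$$

Then $a=\eta$, and the fast load is

$$(mp+\eta c+r+m\varphi)(x)+(mq+\eta r+c+m\varphi)(y)=4-4\eta^2.$$

Hence $t+a=4+\eta-4\eta^2\le4+\frac1{16}$.

If $\eta>1/2$, send $M^H$ directly and use (2). This gives $t+a\le3+2m\le4$. ∎

### B. The Lower Bound

**Proposition 9.** If $g\in\{2,3,4\}$ and $2\alpha+(g-2)\beta<1$, then $\Delta_n\ge g+\frac1{g^3+1}-o(1)$.

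*Proof.* We use the setting of Section III. Choose $\gamma>\alpha$ with $2\gamma+(g-2)\beta<1$. In this proof $v=\lceil n^\gamma\rceil$. A hop on $(x,y)$ is *narrow* if it is fast and $A_r(x,y)\le1/v$. Every other hop is *wide*. The wide links have out-degree $O(v)$. Put

$$\lambda=\frac g{g+1},\qquad \kappa=1+(g-2)\lambda,\qquad \eta=\frac{1-\lambda}{2\kappa}=\frac1{2(g^2-g+1)}.$$

*The demand.* Choose a set $H$ of $\lfloor\eta n\rfloor$ nodes with the following property. For every possible $A_r$, the wide fast capacity leaving $H$, and that entering $H$, is at most $\eta$ times the total wide fast capacity, plus $o(n)$. A random set works, by (1) and Hoeffding's inequality for sampling without replacement. The same bound holds for $A_b$, whose line sums are all equal.

The *heavy* demand is a random derangement of $H$. The *light* demand is the average of $v$ random derangements of the other nodes. Let $M$ be their sum.

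Charge 1 per unit of traffic on a narrow hop. On a wide hop, charge $\lambda$ plus $\kappa$ for each endpoint in $H$. Since $\lambda+2\kappa\eta=1$, the total charge in any schedule is at most $nT+o(n)$.

*Light traffic.* Consider walks with fewer than $g$ hops, and $g$-hop walks that contain a wide hop. In the second case, designate a hop other than that wide hop. These walks fall into boundedly many classes with branching $O(vn^{(g-2)\beta})$. By (1) and Lemma 4, they carry $o(n)$ light traffic. Every other walk has $g$ narrow hops or at least $g+1$ hops, so it costs at least $g$.

*Heavy traffic.* We claim that only $o(n)$ heavy traffic uses walks of at most $g$ hops whose first and last hops are narrow. For walks with no slow hop, this follows from Lemma 4 with a single derangement, since $A_r$ has $e^{o(n)}$ possibilities and $(g-1)\beta<1$.

The remaining patterns are $\mathsf{FSF}$, $\mathsf{FSFF}$, $\mathsf{FFSF}$ and $\mathsf{FSSF}$. Fix one with at most $g$ hops. Let $\Sigma$ be a set of at most $n/\log n$ links with in- and out-degrees $O(n^\alpha)$. Let $E(A_r,\Sigma)$ consist of the pairs joined by a walk of this pattern whose fast hops lie in the support of $A_r$ and whose slow hops lie in $\Sigma$. Then

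$$|E(A_r,\Sigma)|\le|\Sigma|\cdot O(n^{(g-1)\beta})=o(n^2).$$

There are $e^{O(n)}$ such sets. By Lemma 3, we may fix the heavy demand so that each contains only $o(n)$ heavy pairs.

Now take any schedule and sample $\Sigma$ from its slow links. Independently, each node $w$ draws $\tau_w$ uniformly from $(0,1]$. It then selects each slow link entering or leaving it independently with probability $\min\{1,1/(v\tau_w)\}$. Let $\Sigma$ be the set of all selected links. Its expected size is $O(n^{1+\alpha}\log v/v)$, so $|\Sigma|\le n/\log n$ with probability $1-o(1)$.

Fix a heavy pair. Let $x_w$ be the amount of its traffic that follows the pattern, has narrow end hops, and is at $w$ after two hops. Put $x=\sum_wx_w\le1$. If the second hop is slow, this traffic enters $w$ over at least $\lceil vx_w\rceil$ distinct links, because each narrow first hop carries at most $1/v$. If the third hop is slow, the traffic leaves $w$ over at least that many links, because the last hop is narrow.

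With probability $x_w$ we have $\tau_w\le x_w$. Given this event, $w$ selects one of these links on each slow side with probability at least $(1-1/e)^2>1/3$. The pair then belongs to $E(A_r,\Sigma)$. By independence over $w$, it belongs to this set with probability at least $1-e^{-x/3}\ge x/4$. The expected number of heavy pairs in $E(A_r,\Sigma)$ is $o(n)$, so summing over the pairs proves the claim.

*The total charge.* A heavy walk whose first or last hop is wide costs at least

$$\min\{\lambda+2\kappa,\ \lambda+\kappa+1\}=2+(g-1)\lambda.$$

A walk with narrow end hops and at least $g+1$ hops costs at least the same amount. This amount equals $g+2/(g+1)$. Therefore

$$T\ge g+\frac{2\eta}{g+1}-o(1)=g+\frac1{g^3+1}-o(1).\qquad∎$$

Propositions 8 and 9 prove Theorem 1(b).

## VI. Related Work

**Demand-oblivious networks.** Valiant load balancing [9] is the basis of this area. Amir et al. [7] determined the latency–throughput tradeoff for oblivious routing, where $g$-hop reachability leads to throughput $1/(2g)$. Their counting argument is the one behind our bound $\Delta_n\ge g-o(1)$.

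The closest work is by Wilson et al. [8]. They obtain throughput near $1/(g+1)$ at latency $\tilde O(gn^{1/g})$, with high probability, by adding one spraying hop to a randomized schedule. They also prove a lower bound for fixed schedules using random permutation demands. Corollary 2(2) is the counterpart of their tradeoff in our model, and we do not claim that tradeoff as new. Baral et al. [15] study schedules that serve many points of the oblivious tradeoff. None of these works adapts the topology to the demand.

**Demand-aware networks.** Lindermayr et al. [6] determine the worst-case makespan of multi-hop coflow scheduling up to constant factors. They note that the capabilities of fully adaptive designs are unknown. Corollary 2(1) gives the sharp constant for polynomial delays off the thresholds. Addanki et al. [11] and Bentert et al. [10] separate demand-aware from oblivious throughput in networks of degree $\Theta(n)$. The latter prove an asymptotic guarantee of $5/8$ for all demands.

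**Composite systems.** Giving large demands to demand-aware circuits and small demands to another fabric is an established idea [1], [3], [4], [5]. The model and the questions addressed here come from [1].

**Techniques.** Rounding a matrix and edge-coloring the result follows Towles and Dally [12]. Routing most of each demand, with a failure probability small enough for a union bound over demands, is a strategy of Zuzic, Haeupler and Roeyskoe [13]. Their competitive ratios are polylogarithmic. Here the remainder must be delivered with only $o(1)$ additional time.

## VII. Discussion

For polynomial delays off the threshold lines, slow demand-aware matchings save at most one hop. Theorem 1 says exactly when they save none, part or all of it.

Three questions remain open here. First, we do not determine the exact constants in case (b), or prove that a limit exists there. Second, we do not treat the threshold lines. In particular, the numerical setting $R_r=0$, $R_b=1/n$ of [1] corresponds to the threshold $\alpha=1$ between DCT 1 and DCT 2. Third, our cycle is obtained by a probabilistic argument, and the error terms are not optimized for networks of practical size.

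## Appendix: Proof of Proposition 6

There are finitely many admissible patterns of exponents. Choose $0<\xi<\alpha/2$ so that all their defining inequalities remain true when each nonzero exponent is reduced by $2\xi$. Put

$$v=\lfloor n^{\alpha-2\xi}\rfloor,\qquad N=\lfloor n^{\alpha-\xi}\rfloor,\qquad \ell=g+1,\qquad \delta=N^{-1/3}.$$

### A. Random Layers

For a width $w\ge2$, partition the nodes into groups with sizes between $w$ and $2w$. Let $B(x,y)=1/(|\Gamma|-1)$ when $x\ne y$ lie in the same group $\Gamma$, and let $B(x,y)=0$ otherwise. A *layer* is the average of $N$ independent copies of $B$, each with its nodes relabeled uniformly at random. A layer is symmetric and doubly stochastic, with at most $2Nw$ nonzero entries per line.

Take independent fast layers $W_1,\dots,W_\ell$ of width $2\lceil n^{\beta-\alpha}\rceil$, and slow layers $V_1,\dots,V_\ell$ of width 2. In both cases $Nw=o(n)$. Let $W$ be the average of the fast layers.

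For a layer $U$, put $Z=U-J$. We have $\mathbb EU=(nJ-I)/(n-1)$, so $\|\mathbb EU-J\|=1/(n-1)$. The matrix Hoeffding inequality [14, Theorem 1.3] implies the following. An average of $N$ independent, symmetric, mean-zero $n\times n$ matrices of norm at most 2 has norm at least $u$ with probability at most $2ne^{-Nu^2/32}$. Hence, with probability $1-o(1)$,

$$\|U-J\|\le\delta\quad\text{for every layer }U.\tag{4}$$

Since $\|Z\|\le1$, we also have $\mathbb E\|Z\|^2=o(1)$.

The matrix $\mathbb EZ^2$ is invariant under relabeling and annihilates constant vectors. It therefore equals $\rho(I-J)$ for some $\rho$, and

$$(n-1)\rho=\mathbb E\|Z\|_F^2\le\frac1{n-1}+\frac n{N(w-1)}.$$

Thus $\rho=O(1/(Nw))$, which is $O(n^{\xi-\beta})$ for fast layers and $O(n^{\xi-\alpha})$ for slow layers. For every matrix $X$ independent of $Z$,

$$\mathbb E\|ZX\|_F^2\le\rho\,\mathbb E\|X\|_F^2,\qquad \mathbb E\|XZ\|_F^2\le\rho\,\mathbb E\|X\|_F^2.\tag{5}$$

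### B. Realizing Almost All of a Route

**Lemma 10.** Fix $\varepsilon,C>0$. With probability $1-o(1)$, the following holds for every admissible route with relay densities at most $C$, and every choice of distinct layers $U_1,\dots,U_h$ of the corresponding types. There is a flow that delivers all but $\varepsilon n$ of $D$ and whose $i$th hops put load at most $f_i(x,y)U_i(x,y)$ on each link $(x,y)$.

*Proof.* First fix the route. Let $v'=v$ if the demand has exponent $\alpha$, and $v'=1$ otherwise. Then $\|D\|\le1$ and $\|D\|_F^2\le n/v'$. Let $Y$ be the maximum amount of $D$ deliverable under the stated capacities.

*Expectation.* On each walk $x_0,\dots,x_h$, put the flow

$$nD(x_0,x_h)\prod_{i=1}^hU_i(x_{i-1},x_i)\prod_{i=1}^{h-1}\varphi_i(x_i).$$

Let $\Phi_i=\operatorname{diag}(\varphi_i)$ for $0<i<h$, and $\Phi_0=\Phi_h=I$. Define

$$Q_0=U_1\Phi_1U_2\cdots\Phi_{h-1}U_h,$$

$$Q_i=(\Phi_iU_{i+1}\cdots\Phi_{h-1}U_h)\,D^{\mathsf T}\,(U_1\Phi_1\cdots U_{i-1}\Phi_{i-1})\qquad(1\le i\le h),$$

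where empty products are identities. The pair $(s,d)$ receives $nD(s,d)Q_0(s,d)$ units. Hop $i$ puts load $nU_i(x,y)Q_i(y,x)$ on $(x,y)$.

Replace all layers by $J$ to obtain $\bar Q_i$. Then $\bar Q_0=J$, and $n\bar Q_i(y,x)=f_i(x,y)$ for $i\ge1$. We claim that

$$\mathbb E\|Q_i-\bar Q_i\|_F^2=o(1)\qquad(0\le i\le h).\tag{6}$$

Expand each $U_j$ as $J+Z_j$. A term containing both a $J$ and some $Z_j$ has Frobenius norm $O(\|Z_j\|)$, because $\|J\|_F=1$ and the other factors have bounded spectral norm. For the term containing no $J$, apply (5) repeatedly from the outside. Its expected squared norm is

$$O\Big(n\prod_j\rho_j\Big)\ \text{ for }i=0,\qquad O\Big(\frac n{v'}\prod_{j\ne i}\rho_j\Big)\ \text{ for }i\ge1.$$

Both are $o(1)$ by admissibility. This proves (6).

For $i\ge1$, the layer $U_i$ is independent of $Q_i$, and $\mathbb EU_i(x,y)\le1/(n-1)$. The expected total overload of hop $i$ is therefore at most

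$$2\,\mathbb E\sum_{x,y}|(Q_i-\bar Q_i)(y,x)|\le2n\,\mathbb E\|Q_i-\bar Q_i\|_F=o(n).$$

By (6), the expected relative shortfall $\mathbb E(1-nQ_0(s,d))^+$ is $o(1)$ on average over $(s,d)$. It is also $o(1)$ uniformly. Indeed, row $s'$ of $U_1$ is distributed as row $s$ with coordinates $s$ and $s'$ exchanged. The exchange changes nothing unless $U_1(s,s')>0$, which has probability $O(Nw/n)=o(1)$. The same holds for columns of $U_h$. Since $h\ge2$, the laws of any two entries of $Q_0$ are within $o(1)$ in total variation.

Scale down pairs that receive too much, and delete overloading flow. This gives $\mathbb EY\ge|D|-o(n)$, uniformly over the routes.

*Concentration.* A transposition in one relabeling changes a layer by at most $8/N$ in the sum of absolute entries. The profiles are bounded, so it changes $Y$ by $O(1/N)$. Expose the $hN$ relabelings one value at a time. The resulting martingale has $hnN$ steps with increments $O(1/N)$. Azuma's inequality gives

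$$\Pr[Y<|D|-\varepsilon n/2]\le e^{-\Omega(nN)}.$$

*All routes at once.* The substochastic matrices with entries at most $1/v'$ form a scaled bipartite degree polytope. Its vertices have entries in $\{0,1/v'\}$, so there are at most $(n+1)^{nv'}$ of them. For any fixed $\varepsilon'>0$, the densities bounded by $C$ have an $\varepsilon'$-net of size $e^{O(n)}$ in the maximum norm. Since $v\log n=o(N)$, a union bound covers all vertices, net points and choices of layers.

For fixed relay densities, every profile is linear in $D$. Convex combinations of flows therefore cover the whole polytope. Moving from the net to arbitrary densities changes the total capacity by $O(\varepsilon'n)$. A sufficiently small $\varepsilon'$ completes the proof. ∎

Fix layers satisfying (4) and Lemma 10. We may let $\varepsilon\to0$ and $C\to\infty$ slowly with $n$, so one choice of layers serves every fixed $\varepsilon$ and $C$ for large $n$.

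### C. The Five-Hop Transfer

**Lemma 11.** Suppose $\alpha<\beta$. All but $o(n)$ of $M^H$ can be delivered in at most five hops, with fast load at most $(p(x)+q(y)+2\eta)W(x,y)$ on each link. The slow load matrix has line sums at most $\eta$ and $O(N\log n)$ nonzero entries per line.

*Proof.* Write $W$ as the average of $N'=\ell N$ relabeled matrices $B_j$. Let $\Pi_j$ be the orthogonal projection that averages over the groups of $B_j$. Put $p_j=\Pi_jp$ and $q_j=\Pi_jq$. We have $\|\Pi_j-B_j\|\le1/(w-1)$ and $w\to\infty$. By (4),

$$\frac1{N'}\sum_j\|p_j-\eta\mathbf1\|_2^2\le\Big(\delta+\frac1{w-1}\Big)n=o(n),\tag{7}$$

and likewise for $q_j$.

Let $L=\lceil\log n\rceil$. Cut the entries of $M^H$ into packets of size $1/(N'L)$. There are at most $nv$ nonzero entries, so the remainders total $o(n)$ and we discard them. The packets form a bipartite multigraph. Split each vertex into as few copies of degree at most $N'$ as possible, and color the packets with $N'$ colors by König's theorem. In each color, source $x$ has at most $Lp(x)+1$ packets and destination $y$ has at most $Lq(y)+1$.

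Color $j$ uses the groups of $B_j$. In each group, assign the packets originating there evenly to its members, called *senders*. Assign the packets destined there evenly to its members, called *receivers*. Node $x$ is the sender of at most $Lp_j(x)+2$ packets and the receiver of at most $Lq_j(x)+2$.

Move each packet from its source to its sender in two fast hops, splitting it equally over all members of the group. Move it to its receiver in one slow hop. Then move it to its destination in two fast hops in the same way. Hops from a node to itself are omitted.

Color $j$ puts fast load at most

$$\big(p(x)+q(y)+p_j(x)+q_j(x)+6/L\big)\,B_j(x,y)/N'$$

on $(x,y)$. The slow row and column sums at $x$ are at most the averages over $j$ of $p_j(x)+2/L$ and $q_j(x)+2/L$. By (7) and Cauchy–Schwarz, the total excess over the claimed bounds is $o(n)$. Delete that much flow. Each node sends and receives at most $N'(L+2)$ packets on slow hops, which gives the sparsity bound. ∎

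### D. Delivering the Remainder

A *$(t,a)$-flow* uses walks with a bounded number of hops, each labeled fast or slow. Its fast load matrix is at most $tW$. Its slow load matrix has line sums at most $a$ and $O(N\log n)$ nonzero entries per line.

**Lemma 12.** Suppose a $(t,a)$-flow delivers all but $\varepsilon n$ of $M$, where $1\le t+a\le g+2$. Then a $(t+\varepsilon',a+\varepsilon')$-flow delivers all of $M$, for some $\varepsilon'=O(\sqrt\varepsilon+\delta)$. If $a=0$, no slow hops are added.

*Proof.* Put $T=t+a$.

*Freeing ports.* If node $x$ has $u(x)$ undelivered outgoing units, it relays at most $T-1+u(x)$ units. For each $x$, delete at most $u(x)$ units of flow passing through $x$, so that it relays at most $T-1$. At most $2\varepsilon n$ units are now undelivered. Each node has unused outgoing capacity at least its undelivered outgoing demand, and likewise for incoming capacity.

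Unused slow capacity at a port can be spread over that node's links in $V_1$. So the unused capacity of each port is available on links with amounts bounded by the symmetric matrix $G=tW+aV_1$. By (4), $\|G-TJ\|\le T\delta$.

*Ordering the nodes.* Call a node *bad* if its undelivered outgoing or incoming demand exceeds $\sqrt\varepsilon$. There are at most $4\sqrt\varepsilon\,n$ bad nodes. Put $\zeta=2T(4\sqrt\varepsilon+\delta)$.

In any node set $X$, the spectral bound shows that the ordered pairs with a bad endpoint have total $G$-weight at most $\zeta|X|$. Some node of $X$ therefore has weight at most $\zeta$ to the rest of $X$ through such pairs. Place that node last and repeat. In the resulting order, every node has weight at most $\zeta$ to earlier nodes through pairs with a bad endpoint.

*Spreading the remainder.* Using unused capacity, each bad source sends all but at most $\zeta$ of its undelivered traffic one hop to later nodes. Each bad destination arranges to receive all but at most $\zeta$ of its undelivered traffic by a last hop from later nodes. The first hops go forward in the order and the last hops go backward, so they share no directed link.

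Each node takes over at most $\zeta$ units as a new source and at most $\zeta$ as a new destination. Slow line sums thus rise to at most $a+\zeta$. The traffic between the new sources and destinations forms a matrix $D'$ with line sums at most $\sigma=\sqrt\varepsilon+2\zeta$.

*Routing $D'$.* Choose a constant $k$ with $\delta^k\le1/(2n)$. For $j\ge k$, all entries of $W^j$ lie between $1/(2n)$ and $3/(2n)$. On every fast walk $x_0,\dots,x_{2k+1}$, put the flow

$$2nD'(x_0,x_{2k+1})\prod_iW(x_{i-1},x_i).$$

This delivers at least $D'$. The load of hop $i$ on $(x,y)$ is

$$2nW(x,y)\,\big(W^{2k+1-i}D'^{\mathsf T}W^{i-1}\big)(y,x)\le3\sigma W(x,y),$$

because one of the two exponents is at least $k$. Summing over the $2k+1$ hops proves the lemma. ∎

### E. From a Plan to a Schedule

Fix $\varepsilon>0$ and a plan as in Proposition 6. Temporarily discard routes of mass below $\varepsilon$. Each $\mu\varphi_i$ is a marginal of a profile, so it is at most $g+2$. All densities of the remaining routes are therefore at most $(g+2)/\varepsilon$.

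Split each route into $\ell$ equal parts. In part $j$, let hop $i$ use $W_{i+j}$ or $V_{i+j}$, with indices modulo $\ell$. Apply Lemma 10 to every part. Add the direct traffic and, if it is used, the flow of Lemma 11. Summing over the parts shows that the fast load is at most $tW$.

A slow hop using a layer $V$ has row sum at most $\mu\varphi_{i-1}(x)(V\varphi_i)(x)$ at $x$. By (4), $\|V\varphi_i-\mathbf1\|_1=o(n)$. Columns behave in the same way. Deleting $o(n)$ flow therefore brings all slow line sums down to $a$. The slow links lie in the slow layers, the support of $M^H$, or the links of Lemma 11, so there are $O(N\log n)$ per line.

We have a $(t,a)$-flow that misses $O(\varepsilon n)$ units. Apply Lemma 12 and let $\varepsilon\to0$ slowly. This gives a $(t',a')$-flow for all of $M$, with $t'=t+o(1)$ and $a'=a+o(1)$.

Put $K=\lceil n^{\beta-\xi/2}\rceil$. The multigraph $\lceil KW\rceil$ has maximum degree $(1+o(1))K$. Its decomposition into matchings is the fixed cycle, and it does not depend on $M$. Holding each of these matchings for time $t'/K$ supplies capacity at least $t'W$.

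Put $K'=\lceil n^{\alpha-\xi/2}\rceil$, and let $S$ be the slow load matrix. The multigraph $\lceil K'S\rceil$ splits into at most $a'K'+o(K')$ matchings. Holding each for time $1/K'$ supplies capacity at least $S$.

It remains to respect the order of hops. Let $h$ bound the number of hops, and put $L=\lceil\log n\rceil$. Divide the traffic into $L$ equal batches, and divide all hold times by $L$. Run $L+h-1$ rounds, each consisting of the fast cycle and the slow matchings. Batch $j$ makes its $i$th hop in round $j+i-1$. Each round carries at most a $1/L$ share of the load of each link, so the schedule is feasible.

The total hold time is $t+a+o(1)$. The total reconfiguration time is

$$O(\log n)\,\big(Kn^{-\beta}+K'n^{-\alpha}\big)=o(1).$$

This proves Proposition 6. ∎
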